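# Worst-Case Cost of Training in Bayesian Classification: Sharp Constants over All Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two memoryless sources whose parameters are drawn independently from a common prior on a compact, regular, $d$-dimensional family over a finite alphabet. A test sequence of length $n$ must be attributed to one of them, and each source is seen only through a training sequence of length $\alpha n$. We ask by what factor the average Bayes error can exceed the average error of a classifier that is told both parameters, when the prior is arbitrary and may depend on $n$. We prove that the worst factor converges to a constant $K$ that depends only on $d$, $\alpha$ and the probabilities of the hypotheses. For equiprobable hypotheses, $K=(1+1/\alpha)^{d/2}$ whenever $\alpha\le 5d/4$, and $K$ is at most $2/\sqrt e$ times this value for every $\alpha$. In the same case we find the limit of $K$ when $\alpha$ and $d$ grow proportionally; it has two branches. For unequal probabilities, $K$ strictly exceeds $(1+1/\alpha)^{d/2}$. In dimensions $1,2,3,4,8,24$, for large enough $\alpha$, it tends to one plus the kissing number as one probability tends to zero. If the two parameters may have different priors, the worst factor is unbounded.

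## I. Introduction

### A. Problem Setup

Let $\{P(\cdot|\theta):\theta\in\Theta\subset\mathbb R^d\}$ be a known family of probability mass functions on a finite set $\mathcal A$. Two parameters $\theta$ and $\xi$ are drawn independently from priors $\mu$ and $\nu$ on $\Theta$. They generate i.i.d. training sequences $\boldsymbol y_1$ and $\boldsymbol y_2$ of length $N=\lceil\alpha n\rceil$, where $\alpha>0$ is fixed. We write $\mathcal D=\{\boldsymbol y_1,\boldsymbol y_2\}$.

A test sequence $\boldsymbol x\in\mathcal A^n$ is drawn i.i.d. from $P(\cdot|\theta)$ under hypothesis $H_1$ and from $P(\cdot|\xi)$ under $H_2$. The hypotheses have probabilities $\pi_1,\pi_2>0$. Our question is the following:

*Over all priors, by how large a factor can the error probability grow when the classifier receives the training sequences in place of the parameters?*

### B. Related Work

Error exponents for classification with training sequences were studied by Gutman [1] and, in a Bayesian setting, by Merhav and Ziv [2]. Second-order terms are given in [3].

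Saito and Matsushima [4] examined the Bayes error conditioned on $\mathcal D$ through the codeword length of the Bayes code. Their bounds contain the term $\frac d2\ln(1+1/\alpha)$. They also dropped two assumptions of the earlier Bayesian analyses:

- i) the priors are equal, $\mu=\nu$;
- ii) the hypotheses are equiprobable, $\pi_1=\pi_2$.

That term and those two assumptions are the starting point of this paper. We do not use the bounds of [4] (see Remark 1).

Feder and Merhav [5] studied the ratio between the errors of a universal test and an informed test, in the worst case over parameters and mainly on the exponential scale. Cover and Hart [6] proved a sharp distribution-free error ratio for the nearest-neighbor rule with unlimited training data. Bell and Kochman [7] treated minimax testing with training data through a Gaussian location problem.

For two fixed Gaussian classes, the error of trained linear rules is classical [8], [9]. Bleakley and Ramdas [10] recently studied when one example per class beats chance. To our knowledge, the worst case over priors of the ratio of average errors has not been considered.

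### C. Contribution

For a regular compact model (Condition 1), we show that assumptions i) and ii) decide the answer.

1. Under i), the worst ratio converges to a constant $K$ that depends on the model only through $d$ (Theorem 1).
2. Under i) and ii), $\ln K=\frac d2\ln(1+1/\alpha)$ if $\alpha\le5d/4$. For every $\alpha$, this formula is correct to within $0.2$ (Theorem 2). We also determine the limit of $K$ when $d\to\infty$ with $d/\alpha$ fixed (Theorem 3).
3. Under i) without ii), the formula fails for every $\alpha$. Under extreme imbalance, $K$ is governed by the small-ball constant of Alon and Yuster [11] (Theorem 4). For $d=24$ and large enough $\alpha$, for example, $K\to196561$.
4. Without i), the worst ratio tends to infinity (Theorem 5).

The priors may be discrete or singular, and may vary with $n$. The main step is a sharp inequality for the Gaussian nearest-mean rule, which holds for every prior and involves no limit. We prove it by comparing Fourier transforms, in the spirit of linear programming bounds for packings [12].

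### D. Organization

Section II defines the error ratio. Section III introduces the Gaussian model and recalls the small-ball inequality. Section IV contains the theorems and their proofs. Section V evaluates the constants in concrete cases.

## II. Formulation of the Error Probabilities and Their Ratio

A prior is any Borel probability measure on $\Theta$. Let $P_\mu(\boldsymbol s):=\int P(\boldsymbol s|\theta)\,\mu(d\theta)$ be the coding probability of the Bayes code, and let $\circ$ denote concatenation. The least error probability of a rule based on $(\boldsymbol x,\mathcal D)$ is

$$\mathcal E_n(\mu,\nu):=\sum_{\boldsymbol x,\mathcal D}\min\{\pi_1P_\mu(\boldsymbol x\circ\boldsymbol y_1)P_\nu(\boldsymbol y_2),\ \pi_2P_\mu(\boldsymbol y_1)P_\nu(\boldsymbol x\circ\boldsymbol y_2)\}.\tag{1}$$

This is the mean over $\mathcal D$ of the conditional error probability $P_{\Lambda^*}(e|\mathcal D)$ of [2], [4]. If $\theta$ and $\xi$ are revealed, the least error probability becomes

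$$\mathcal E_n^\circ(\mu,\nu):=\iint\sum_{\boldsymbol x}\min\{\pi_1P(\boldsymbol x|\theta),\ \pi_2P(\boldsymbol x|\xi)\}\,\mu(d\theta)\,\nu(d\xi).\tag{2}$$

We write a single argument when $\nu=\mu$.

**Definition 1.** The worst-case error ratio is $K_n:=\sup_\mu\mathcal E_n(\mu)/\mathcal E_n^\circ(\mu)$.

**Remark 1.** Theorem 1 of [4] asserts that $P_{\Lambda^*}(e|\mathcal D)$ decays at least at the Chernoff rate of the true sources. This cannot hold in the stated generality. For Bernoulli sources with the uniform prior, every predictive probability satisfies

$$\frac{P_\mu(\boldsymbol x\circ\boldsymbol y_i)}{P_\mu(\boldsymbol y_i)}\ge P_\mu(\boldsymbol x\circ\boldsymbol y_i)\ge \frac{2^{-n-N}}{n+N+1}.$$

With $\pi_1=\pi_2$, this gives $P_{\Lambda^*}(e|\mathcal D)\ge2^{-N-1}/(n+N+1)$ for every $\mathcal D$. The exponent is therefore at most $\alpha\ln2$, while the Chernoff information of two Bernoulli sources can be arbitrarily large.

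## III. Preliminary: Gaussian Model and Small-Ball Inequality

Put $\beta:=1/\alpha$ and $\sigma:=\sqrt{1+\beta}$. Let $\mathcal N(a,v)$ be the normal law on $\mathbb R^d$ with mean $a$ and covariance $v$ times the identity. Let $Q$ be the standard normal tail function. The letters $c,C$ denote positive constants that never depend on the prior or on $n$, unless stated otherwise.

In the *Gaussian model*, $\mu$ and $\nu$ are priors on $\mathbb R^d$. Given the parameters and the hypothesis, we observe independent vectors $Y_1\sim\mathcal N(\theta,\beta)$, $Y_2\sim\mathcal N(\xi,\beta)$ and $X$. The law of $X$ is $\mathcal N(\theta,1)$ under $H_1$ and $\mathcal N(\xi,1)$ under $H_2$. Let $\mathcal E$ and $\mathcal E^\circ$ be the analogues of (1) and (2), and define

$$K=K(d,\alpha,\pi_1):=\sup_\mu\mathcal E(\mu)/\mathcal E^\circ(\mu).$$

Write $u:=\theta-\xi$, $r:=|u|$ and $\tau:=\ln(\pi_1/\pi_2)$. For independent $\theta,\xi\sim\mu$, put $\langle f\rangle_\mu:=\mathbb E f(u)$. Then $\mathcal E^\circ(\mu)=\langle F\rangle_\mu$, where $F$ is the error of the likelihood ratio test:

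$$F(u):=\pi_1Q\Big(\frac r2+\frac\tau r\Big)+\pi_2Q\Big(\frac r2-\frac\tau r\Big),\qquad F(0):=\min\{\pi_1,\pi_2\}.\tag{3}$$

The Chernoff bound reads

$$F(u)\le\pi_1^z\pi_2^{1-z}e^{-z(1-z)r^2/2}\qquad(0\le z\le1).\tag{4}$$

Let $\hat f(\omega):=\int f(u)e^{i\omega\cdot u}du$. For bounded, continuous, integrable $f$, Fourier inversion gives

$$\hat f\ge0\quad\Longrightarrow\quad\langle f\rangle_\mu=(2\pi)^{-d}\int\hat f\,|\hat\mu|^2\,d\omega\ge0\quad\text{for every }\mu.\tag{5}$$

**Lemma 1.** *Let $g_s:=\mathcal N(0,s^2)$. Then $\mathcal E(g_s)=\mathcal E^\circ(g_{s'})$, where $s'^2=s^4/(s^2+\beta+\beta s^2)$. As $s\to\infty$, $\mathcal E(g_s)/\mathcal E^\circ(g_s)\to\sigma^d$. In particular, $K\ge\sigma^d$.*

*Proof:* Let $k:=s^2/(s^2+\beta)$. Given $Y_1,Y_2$ and $H_i$, the law of $X$ is $\mathcal N(kY_i,1+k\beta)$. The vectors $kY_i/\sqrt{1+k\beta}$ are independent with law $g_{s'}$, which proves the identity. For the limit, note that $\mathcal E^\circ(g_s)\sim(4\pi s^2)^{-d/2}\hat F(0)$ and $s/s'\to\sigma$. ∎

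The *nearest-mean rule* accepts $H_2$ when $S:=\frac12(|X-Y_1|^2-|X-Y_2|^2)$ is positive. We use the standard factorization (see, e.g., [10])

$$S=-A\cdot B,\qquad A:=Y_1-Y_2,\qquad B:=X-\tfrac12(Y_1+Y_2).\tag{6}$$

Under $H_1$, the factors are independent, with $A\sim\mathcal N(u,2\beta)$ and $B\sim\mathcal N(u/2,b)$, where $b:=1+\beta/2$. Integrating first over $B$ and then over $A$ gives, under $H_1$ and for $0\le\operatorname{Re}z\le1$,

$$\mathbb E\,e^{zS/\sigma^2}=q^{-d/2}\exp\Big(-\frac{z(1-z)r^2}{2\sigma^2q}\Big),\qquad q:=1-(1-\sigma^{-4})z^2.\tag{7}$$

Let $G(u)$ be the error probability of this rule. By symmetry, it is the same under both hypotheses. The next lemma is proved in Appendix A.

**Lemma 2.** *Let $\pi_1=\pi_2$. For $T\in\mathbb R$ put $w:=1/(1+T^2)$, and define*

$$m:=\frac{\sigma^2+\sigma^{-2}}2|\omega|^2,\qquad\delta:=\frac{\sigma^2-\sigma^{-2}}2|\omega|^2,\qquad J(x):=\int_{\mathbb R}w^{d/2+1}e^{-2xw}\,dT.$$

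*Then $G$ is continuous and integrable. With $c_d:=(8\pi)^{d/2}/(2\pi)$,*

$$\hat F(\omega)=c_dJ(|\omega|^2),\tag{8}$$

$$\hat G(\omega)=c_d\,\sigma^de^{-\delta}\int_{\mathbb R}w^{d/2+1}e^{-2mw}\big[\cos(2\delta wT)+T\sin(2\delta wT)\big]\,dT.\tag{9}$$

Finally, for independent $\theta,\xi\sim\mu$, let

$$\Psi_\mu(t):=\mathbb P[|\theta-\xi|\le t],\qquad\Gamma_d(t):=\sup_\mu\Psi_\mu(t)/\Psi_\mu(1).$$

By scaling, $\Psi_\mu(t)\le\Gamma_d(t/s)\Psi_\mu(s)$. The following is the "123 theorem" of Alon and Yuster [11] with its extensions; see also [13, Theorem 3.2 and Section 6].

**Lemma 3** ([11], [13]).

1. *$\Gamma_d(t)$ is at most the largest number of points with mutual distances above $1$ in a closed ball of radius $t$, one point being the center. In particular, $\Gamma_d(t)\le(2t+1)^d$.*
2. *$\Gamma_1(t)=2\lceil t\rceil-1$ for $t>1$.*
3. *For $d=1,2,3,4,8,24$ and all $t>1$ close enough to $1$, $\Gamma_d(t)=1+\kappa_d$. Here $\kappa_d=2,6,12,24,240,196560$ is the kissing number.*

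Part 1 implies that for each $c>0$ there is a $C$ with

$$\langle e^{-cr^2}\rangle_\mu=\int_0^\infty2ct\,e^{-ct^2}\Psi_\mu(t)\,dt\le C\,\Psi_\mu(1)\quad\text{for every }\mu.\tag{10}$$

## IV. Upper and Lower Bounds of the Worst-Case Ratio

The model is required to be regular in the following sense.

**Condition 1.**

1. $\Theta$ is compact and has nonempty interior.
2. On an open set containing $\Theta$, $P(\cdot|\theta)$ is a strictly positive probability mass function, three times continuously differentiable in $\theta$.
3. On $\Theta$, the map $\theta\mapsto P(\cdot|\theta)$ is one-to-one and the Fisher information matrix $I(\theta)$ is positive definite.

Priors that live on the scale $n^{-1/2}$ are handled by local asymptotic normality [14, Chapter 7]. Appendix B proves the form that we need.

**Lemma 4.** *Assume Condition 1, and let $\theta_n\to\theta_0$ in $\Theta$. Let $\mu_n,\nu_n$ be priors on $\Theta$. Suppose that their images under $\theta\mapsto\sqrt n\,I(\theta_0)^{1/2}(\theta-\theta_n)$ are supported in a fixed ball and converge weakly to $\mu,\nu$. Then $\mathcal E_n(\mu_n,\nu_n)\to\mathcal E(\mu,\nu)$ and $\mathcal E_n^\circ(\mu_n,\nu_n)\to\mathcal E^\circ(\mu,\nu)$.*

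For a general prior both errors may tend to zero, so an additive approximation does not control their ratio. The first theorem overcomes this by using (10).

**Theorem 1.** *Under Condition 1, $\lim_{n\to\infty}K_n=K(d,\alpha,\pi_1)$.*

*Proof:* Both $\mathcal E$ and $\mathcal E^\circ$ are continuous in total variation, so compactly supported priors suffice in the definition of $K$. Lemma 4, applied at an interior point of $\Theta$, gives $\liminf K_n\ge K$.

For the reverse inequality, let $\hat\theta(\boldsymbol s)\in\Theta$ minimize the Euclidean distance from $P(\cdot|\theta)$ to the type of $\boldsymbol s$. Condition 1 and compactness give $\|P(\cdot|\theta)-P(\cdot|\theta')\|\ge c|\theta-\theta'|$ on $\Theta$. Let $\Delta$ be $\sqrt n$ times the largest estimation error among $\hat\theta(\boldsymbol x)$, $\hat\theta(\boldsymbol y_1)$ and $\hat\theta(\boldsymbol y_2)$. By Hoeffding's inequality, $\mathbb P[\Delta\ge t]\le Ce^{-ct^2}$ for all $\theta,\xi$ and both hypotheses.

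Fix a prior $\mu$ and numbers $M,L\ge1$. Tile $\mathbb R^d$ by a uniformly shifted grid of cubes of side $L/\sqrt n$. Let $\Lambda_{\mathcal B}$ be the Bayes rule for the prior $\mu(\cdot|\mathcal B)$ on a cube $\mathcal B$, or any rule if $\mu(\mathcal B)=0$. Classify as follows:

- If $\sqrt n\,|\hat\theta(\boldsymbol y_1)-\hat\theta(\boldsymbol y_2)|>M$, accept the $H_i$ for which $\hat\theta(\boldsymbol y_i)$ is nearer to $\hat\theta(\boldsymbol x)$.
- Otherwise, apply $\Lambda_{\mathcal B}$ for the cube $\mathcal B$ containing $\hat\theta(\boldsymbol y_1)$.

Put $r_n:=\sqrt n\,|\theta-\xi|$. An error implies one of three events.

(a) *The first branch is used and errs.* The triangle inequality gives $M\le4\Delta$ and $r_n\le4\Delta$. Given $\theta,\xi$, the probability is at most $Ce^{-cM^2}e^{-cr_n^2}$.

(b) *The second branch is used, and $\theta,\xi,\hat\theta(\boldsymbol y_1)$ do not lie in one cube.* Here $r_n\le M+2\Delta$. The random grid separates the three points with probability at most $d(r_n+\Delta)/L$. Given $\theta,\xi$, the event therefore has probability at most

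$$\frac dL\,\mathbb E\big[(M+3\Delta)\,\mathbf 1\{2\Delta\ge r_n-M\}\big]\le\frac{C_M}L\,e^{-cr_n^2},$$

where $c$ does not depend on $M$.

(c) *Both parameters lie in one cube $\mathcal B$, and $\Lambda_{\mathcal B}$ errs.* Let $K_{n,L}$ be the supremum in Definition 1 restricted to priors supported in one cube of side $L/\sqrt n$. For each grid, the total probability of this event is

$$\sum_{\mathcal B}\mu(\mathcal B)^2\,\mathcal E_n(\mu(\cdot|\mathcal B))\le K_{n,L}\sum_{\mathcal B}\mu(\mathcal B)^2\,\mathcal E_n^\circ(\mu(\cdot|\mathcal B))\le K_{n,L}\,\mathcal E_n^\circ(\mu).$$

When $r_n\le1$, the relative entropy $D$ between the two laws of $\boldsymbol x$ is bounded by a constant. By the Bretagnolle–Huber inequality, the inner sum in (2) is at least $\frac12\min\{\pi_1,\pi_2\}e^{-D}$. Together with (10), this yields

$$\mathbb E\,e^{-cr_n^2}\le C\,\mathbb P[r_n\le1]\le C'\,\mathcal E_n^\circ(\mu).$$

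Adding the three contributions, we obtain $K_n\le K_{n,L}+C(e^{-cM^2}+C_M/L)$.

Every sequence of priors, the $n$th being supported in a cube of side $L/\sqrt n$, has a subsequence to which Lemma 4 applies. Hence $\limsup_nK_{n,L}\le K$. Letting $n$, $L$ and $M$ tend to infinity in this order completes the proof. ∎

We now evaluate $K$ for equiprobable hypotheses.

**Theorem 2.** *Let $\pi_1=\pi_2$. For all $d$ and $\alpha$,*

$$\Big(1+\frac1\alpha\Big)^{d/2}\le K\le\frac2{\sqrt e}\Big(1+\frac1\alpha\Big)^{d/2}.$$

*If $\alpha\le5d/4$, then $K=(1+1/\alpha)^{d/2}$. In the Gaussian model, both upper bounds hold for every prior with the nearest-mean rule in place of the Bayes rule.*

*Proof:* The lower bound is in Lemma 1. Since $\mathcal E(\mu)\le\langle G\rangle_\mu$ and $\hat F>0$, it suffices by (5) to bound

$$\rho(\omega):=\frac{\hat G(\omega)}{\sigma^d\hat F(\omega)}$$

by $2/\sqrt e$ in general, and by $1$ when $\alpha\le5d/4$.

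Fix $\omega$. Let $\mathbb E_m$ denote expectation over $T$ with density $w^{d/2+1}e^{-2mw}/J(m)$, and put $\bar w:=\mathbb E_mw\in(0,1)$. From $\sigma^2=1+1/\alpha$ we get

$$m-|\omega|^2=\frac\delta{2\alpha+1},\qquad m=\frac{2\alpha^2+2\alpha+1}{2\alpha+1}\,\delta.\tag{11}$$

The bracket in (9) is at most $1+2\delta wT^2=1+2\delta(1-w)$. By Jensen's inequality,

$$\frac{J(|\omega|^2)}{J(m)}=\mathbb E_m\,e^{2(m-|\omega|^2)w}\ge e^{2\delta\bar w/(2\alpha+1)}.$$

Therefore

$$\rho(\omega)\le\big(1+2\delta(1-\bar w)\big)\exp\Big(-\delta-\frac{2\delta\bar w}{2\alpha+1}\Big).\tag{12}$$

Apply $1+2x\le2e^{x-1/2}$ with $x=\delta(1-\bar w)$, and then use (11). This gives

$$\rho(\omega)\le\frac2{\sqrt e}\exp\Big(-\frac{2\alpha+3}{2\alpha^2+2\alpha+1}\,m\bar w\Big)\le\frac2{\sqrt e},\tag{13}$$

which is the general bound.

For the sharp bound we need a lower estimate of $m\bar w$. Since $dw/dT=-2Tw^2$,

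$$\frac d{dT}\big[Tw^{d/2+1}e^{-2mw}\big]=w^{d/2+1}e^{-2mw}\big[1-(d+2)(1-w)+4mw(1-w)\big].$$

The left side integrates to zero over $\mathbb R$. As $\mathbb E_m[w(1-w)]\le\bar w(1-\bar w)$, it follows that

$$4m\bar w\ge d+2-\frac1{1-\bar w}.\tag{14}$$

Now let $\alpha\le5d/4$. If $\bar w\ge1/2$, then (12) gives $\rho(\omega)\le(1+\delta)e^{-\delta}\le1$.

If $\bar w<1/2$, then (14) gives $m\bar w>d/4$. Also $(2\alpha^2+2\alpha+1)/(2\alpha+3)\le\max\{\alpha,1\}\le5d/4$. Thus (13) gives $\rho(\omega)\le2e^{-1/2-1/5}<1$, because $\ln2<0.7$. ∎

The next theorem gives the exact answer in high dimension when $\alpha$ is proportional to $d$.

**Theorem 3.** *Let $\pi_1=\pi_2$, and let $d\to\infty$ with $d/\alpha\to\gamma\in(0,\infty)$. Then*

$$K\to\max\{e^{\gamma/2},\,h(\gamma)\},\qquad h(\gamma):=\sup_{t\ge0}\frac{Q\big(t^2/(2\sqrt{t^2+2\gamma})\big)}{Q(t/2)}.$$

*Proof:* We have $K\ge\sigma^d\to e^{\gamma/2}$. Next, apply Lemma 1 with $s^2=t^2/(2d)$. The distance $r$ converges in probability to $t$ under $g_s$, and to $t^2/\sqrt{t^2+2\gamma}$ under $g_{s'}$. Hence $\liminf K\ge h(\gamma)$.

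For the upper bound we again use the nearest-mean rule. Conditioning on $A$ in (6) gives

$$G(u)=\mathbb E\,Q(V),\qquad V:=\frac{A\cdot u}{2\sqrt b\,|A|}.$$

Put $W:=A-u\sim\mathcal N(0,2\beta)$. The distance from $u$ to the line spanned by $A$ is at most $|W|$. Consequently,

$$V>0\quad\text{and}\quad V^2\ge\frac{r^2-|W|^2}{4b}\qquad\text{whenever }|W|<r.\tag{15}$$

Moreover, $\mathbb E\,e^{|W|^2/(8b)}=b^{d/2}\to e^{\gamma/4}$. Fix $\lambda>1$ and split at $r^2=4\lambda d$.

*Near pairs.* We claim that

$$\limsup_{d\to\infty}\ \sup_{r^2\le4\lambda d}\frac{G(u)}{F(u)}\le\max\{h(\gamma),\,e^{(1+\lambda)\gamma/4}\}.\tag{16}$$

It suffices to consider sequences along which $r\to t\in[0,\infty]$. If $t<\infty$, then $A\cdot u\to t^2$ and $|A|^2\to t^2+2\gamma$ in probability, and $b\to1$. So $\lim G/F\le h(\gamma)$. (This contraction of the distance is classical [9].)

If $t=\infty$, fix $\varepsilon\in(0,1)$. Here $F(u)\sim2e^{-r^2/8}/(r\sqrt{2\pi})$. Since $\beta\to0$ and $\beta d$ is bounded, Gaussian concentration gives

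$$\mathbb P[|W|>\varepsilon r]\le\exp\Big(-\frac{(\varepsilon r-\sqrt{2\beta d})^2}{4\beta}\Big)=o(F(u)).$$

On the complementary event we use (15) and $Q(V)\le e^{-V^2/2}/(V\sqrt{2\pi})$. We obtain

$$\frac{G(u)}{F(u)}\le\frac{1+o(1)}{\sqrt{1-\varepsilon^2}}\;b^{d/2}\,e^{\beta r^2/(16b)}+o(1).$$

As $\beta r^2/16\le\lambda\gamma/4+o(1)$, letting $\varepsilon\downarrow0$ proves (16).

*Far pairs.* From (15) and $Q(v)\le e^{-v^2/2}$ for $v\ge0$, we get $G(u)\le b^{d/2}e^{-r^2/(8b)}$ for all $u$. Put $f_\lambda(u):=e^{-r^2/(8\lambda)}$. Once $b<\lambda$,

$$G(u)\,\mathbf 1\{r^2>4\lambda d\}\le\big(b\,e^{1-\lambda/b}\big)^{d/2}f_\lambda(u).$$

Since $e^{-T^2}\le w\le1$, we have $J(|\omega|^2)\ge\sqrt{2\pi/(d+2)}\,e^{-2|\omega|^2}$. By (8),

$$\hat f_\lambda(\omega)=(8\pi\lambda)^{d/2}e^{-2\lambda|\omega|^2}\le\sqrt{2\pi(d+2)}\,\lambda^{d/2}\hat F(\omega).$$

Then (5) gives, for every $\mu$,

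$$\big\langle G\,\mathbf 1\{r^2>4\lambda d\}\big\rangle_\mu\le\sqrt{2\pi(d+2)}\,\big(b\lambda e^{1-\lambda/b}\big)^{d/2}\langle F\rangle_\mu.$$

The coefficient tends to zero, because $b\to1$ and $\lambda e^{1-\lambda}<1$. Combining this with (16) and letting $\lambda\downarrow1$ proves the theorem. ∎

**Remark 2.** Both branches occur. By Theorem 2, the maximum equals $e^{\gamma/2}$ for $\gamma\ge4/5$. On the other hand, taking $t=\sqrt{2\gamma}$ gives

$$h(\gamma)\ge1+\frac{\sqrt2-1}{\sqrt{2\pi}}\sqrt\gamma+O(\gamma),$$

which exceeds $e^{\gamma/2}$ for small $\gamma$. So the range $\alpha=O(d)$ in Theorem 2 has the right order. The first branch comes from a very diffuse prior. The second comes from a prior that places the two classes at a bounded distance.

Next we drop assumption ii). We write $\Gamma_d(\sigma\pm)$ for the one-sided limits of the nondecreasing function $\Gamma_d$ at $\sigma=\sqrt{1+1/\alpha}$.

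**Theorem 4.** *Fix $d$ and $\alpha$.*

1. *If $\pi_1>\pi_2$, then $\sigma^d<K\le\dfrac{2\pi_1}{\sqrt e\,\pi_2}\,\sigma^d$.*
2. *As $\pi_2\to0$, $\ \Gamma_d(\sigma-)\le\liminf K\le\limsup K\le\Gamma_d(\sigma+)$.*

*Proof:* *Part 1.* Passing from equal weights to $(\pi_1,\pi_2)$ multiplies $\mathcal E$ by at most $2\pi_1$ and $\mathcal E^\circ$ by at least $2\pi_2$. The upper bound thus follows from Theorem 2.

For the strict lower bound, suppose that $K=\sigma^d$. For $\omega\ne0$ and $s\ge1$, let $g_{s,\omega}$ be the prior proportional to $(1+\cos\omega\cdot\theta)\,g_s(d\theta)$. Its normalizing constant tends to $1$ as $s\to\infty$.

Under $g_s$, given the data and the hypothesis, $\theta$ and $\xi$ are independent isotropic normal vectors with variance at least $v:=1/(\alpha+2)$. The weights therefore multiply the density of the data under each hypothesis by at least $(1-e^{-v|\omega|^2/2})^2$. Hence

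$$\liminf_{s\to\infty}\frac{\mathcal E(g_{s,\omega})}{\mathcal E(g_s)}\ge1-2e^{-v|\omega|^2/2}.$$

Under $g_s$, the sum $\theta+\xi$ is independent of $u$. So the conditional mean of $(1+\cos\omega\cdot\theta)(1+\cos\omega\cdot\xi)$ given $u$ tends to $1+\frac12\cos\omega\cdot u$, uniformly in $u$. It follows that

$$\lim_{s\to\infty}\frac{\mathcal E^\circ(g_{s,\omega})}{\mathcal E^\circ(g_s)}=1+\frac{\hat F(\omega)}{2\hat F(0)}.$$

By Lemma 1, the assumption $K=\sigma^d$ forces $\hat F(\omega)+4\hat F(0)e^{-v|\omega|^2/2}\ge0$ for all $\omega$. Thus $F(u)+Ce^{-r^2/(2v)}$ is positive definite for some $C>0$. Its restriction to a line through the origin is the Fourier transform of a finite positive measure on $\mathbb R$.

Since $\tau>0$, formula (3) shows that $F$ is infinitely differentiable on this line, with $F(0)=\pi_2$ and all derivatives zero at the origin. The measure therefore has the same moments as a point mass $\pi_2$ at zero plus $C$ times a centered normal law of variance $1/v$. The latter measure is determined by its moments. Hence $F\equiv\pi_2$, which contradicts (4).

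*Part 2, upper bound.* Put $R:=\sqrt{2\tau}\to\infty$ and fix $\varepsilon\in(0,1)$. By (3), $F(u)\ge\pi_2Q(-\varepsilon R)$ for $r\le(1-\varepsilon)R$. So, uniformly in $\mu$,

$$\mathcal E^\circ(\mu)\ge(1-o(1))\,\pi_2\,\Psi_\mu((1-\varepsilon)R).\tag{17}$$

Consider the rule that accepts $H_2$ when $S>\sigma^2(1+\varepsilon)^2\tau$. Apply Markov's inequality to (7) with $z=1/(1+\varepsilon)$, and then use (10). The errors under $H_1$ contribute at most $C\pi_2e^{-\varepsilon\tau}\Psi_\mu(1)$, with $C$ independent of $\tau$. This is negligible compared with (17).

Under $H_2$, let $Z:=|X-Y_1+u|+|X-Y_2|$. This variable is independent of $(\theta,\xi)$, has all moments, and its law depends only on $d$ and $\alpha$. An error implies $r\le\sigma(1+\varepsilon)R+Z$. The errors under $H_2$ therefore contribute at most

$$\pi_2\,\Psi_\mu((1-\varepsilon)R)\ \mathbb E\,\Gamma_d\Big(\frac{\sigma(1+\varepsilon)R+Z}{(1-\varepsilon)R}\Big).$$

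Divide by (17). The bound $\Gamma_d(t)\le(2t+1)^d$ allows us to take the upper limit in $R$ inside the expectation. Letting $\varepsilon\downarrow0$ gives $\limsup K\le\Gamma_d(\sigma+)$.

*Part 2, lower bound.* Fix a law $\mu'$ with a bounded, continuous, positive density $f$, and let $\mu$ be its dilation by $R$. The predictive density of $X$ given $Y_i=y$ and $H_i$ is

$$p(x|y)=\frac{e^{-|x-y|^2/(2\sigma^2)}}{(2\pi\sigma^2)^{d/2}}\cdot\frac{\mathbb Ef(U/R)}{\mathbb Ef(U'/R)},\qquad U\sim\mathcal N\Big(\frac{\beta x+y}{\sigma^2},\frac\beta{\sigma^2}\Big),\quad U'\sim\mathcal N(y,\beta).$$

For $R\ge1$ and $|x|,|y|\le LR$, the last fraction is bounded below by a positive constant that does not depend on $R$. Also $p(x|y)\le1$ everywhere, since it is a mixture of unit-variance normal densities.

It follows that, for large $R$, the Bayes rule accepts $H_1$ whenever $|X|,|Y_1|\le LR$ and $|X-Y_1|\le(1-\varepsilon)\sigma R$. Under $H_2$, the pair $(Y_1,X)/R$ converges in law to two independent draws from $\mu'$. Letting $L\to\infty$ and $\varepsilon\downarrow0$ yields

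$$\liminf\mathcal E(\mu)/\pi_2\ge\Psi_{\mu'}(\sigma).$$

On the other hand, $F\le\pi_2$, and (4) with small $z>0$ shows that $F(Ru)/\pi_2\to0$ for each $|u|>1$. Hence $\limsup\mathcal E^\circ(\mu)/\pi_2\le\Psi_{\mu'}(1)$, and

$$\liminf K\ge\Psi_{\mu'}(\sigma)/\Psi_{\mu'}(1).$$

Finally, take $\mu'=\mu''*g_s$ for an arbitrary law $\mu''$, and let $s\downarrow0$. The portmanteau theorem gives $\liminf K\ge\Psi_{\mu''}(t)/\Psi_{\mu''}(1)$ for every $t<\sigma$. Taking the supremum over $\mu''$ and $t$ finishes the proof. ∎

Lemma 3 now gives explicit values.

**Corollary 1.** *For $d=1$, $\lim_{\pi_2\to0}K=2\lceil\sqrt{1+1/\alpha}\,\rceil-1$ whenever the square root is not an integer. For $d=2,3,4,8,24$ and every sufficiently large fixed $\alpha$, the limit is $7,13,25,241,196561$, respectively.*

Last, we drop assumption i). The adversary can then weight the two classes separately, as in the competitive minimax problem [5].

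**Theorem 5.** *Under Condition 1, for all $\alpha$ and $\pi_1$, $\ \sup_{\mu,\nu}\mathcal E_n(\mu,\nu)/\mathcal E_n^\circ(\mu,\nu)\to\infty$ as $n\to\infty$.*

*Proof:* By Lemma 4, it suffices to find finitely supported priors with arbitrarily large ratio in the Gaussian model. We place them on the first coordinate axis. Let $\xi=0$. Let $\theta=(1-\varepsilon)R$ with probability $p:=e^{-(2\varepsilon-\varepsilon^2)R^2/8}$, and $\theta=R$ otherwise. By (4), $\mathcal E^\circ(\mu,\nu)\le2e^{-R^2/8}$.

Only the first coordinates $(x,y)$ of $(X,Y_1)$ are informative. Keep the first value of $\theta$ under $H_1$ and the second under $H_2$. Then

$$\mathcal E(\mu,\nu)\ge c\iint\min\Big\{p\,e^{-\frac12(x-(1-\varepsilon)R)^2-\frac\alpha2(y-(1-\varepsilon)R)^2},\ (1-p)\,e^{-\frac12x^2-\frac\alpha2(y-R)^2}\Big\}\,dx\,dy.$$

On the unit square centered at $((\frac12-\frac\varepsilon4)R,\,R)$, both terms are at least

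$$\exp\Big(-R^2\Big[\frac18-\frac\varepsilon8+\Big(\frac5{32}+\frac\alpha2\Big)\varepsilon^2\Big]-O(R)\Big).$$

For small fixed $\varepsilon$ the bracket is below $1/8$, so the ratio diverges as $R\to\infty$. ∎

**Remark 3.** For a smooth prior, the mean redundancy of the Bayes code increases by $\frac d2\ln(1+1/\alpha)+o(1)$ between lengths $N$ and $N+n$ [15]. Under Condition 1, with $\pi_1=\pi_2$ and $\alpha\le5d/4$, Theorems 1 and 2 give

$$-\ln\mathcal E_n(\mu)\ \ge\ -\ln\mathcal E_n^\circ(\mu)-\frac d2\ln\Big(1+\frac1\alpha\Big)-o(1)$$

uniformly in $\mu$, and the constant cannot be lowered. In this range, the term that appears in [4] is exactly the largest loss that training can cause in the logarithm of the average error.

## V. Numerical Calculation

We first take the setting of the example in [4]: Bernoulli sources, $\alpha=2$ and $\pi_1=\pi_2$. Let $\Theta$ be any nondegenerate closed subinterval of $(0,1)$. Here $d=1$, so $\alpha$ lies outside the range $\alpha\le5d/4$. The estimates (11)–(14) nevertheless show that $\rho\le1$.

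Suppose that $\rho(\omega)>1$. Then (13) gives $\frac7{13}m\bar w<\frac15$, so $4m\bar w<\frac32$. By (14), $\bar w>\frac13$.

Next, (12) and $e^x\ge1+x+x^2/2$ for $x\ge0$ give $\delta<2(1-\frac{12}5\bar w)$. In particular, $\bar w<\frac5{12}$. Substituting $m=\frac{13}5\delta$ into (14), we get

$$3<\frac1{1-\bar w}+\frac{104}5\,\bar w\Big(1-\frac{12}5\bar w\Big).$$

The right side is decreasing on $[\frac13,\frac5{12}]$ and equals $\frac32+\frac{104}{75}<3$ at $\frac13$. This is a contradiction, so $K=\sqrt{3/2}$.

With Corollary 1 and Theorem 5, the limiting worst-case ratios for this model are as follows.

| Setting | Limit of the worst-case ratio |
|---|---|
| $\mu=\nu$ and $\pi_1=\pi_2$ | $\sqrt{3/2}\approx1.225$ |
| $\mu=\nu$, with $\pi_2\to0$ after $n\to\infty$ | $3$ |
| $\mu$ and $\nu$ arbitrary | $\infty$ |

We next compare the two branches of Theorem 3. The entries below are rounded numerical values and are not used in any proof.

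| $\gamma$ | 0.02 | 0.10 | 0.16 | 0.50 |
|---|---|---|---|---|
| $e^{\gamma/2}$ | 1.010 | 1.051 | 1.083 | 1.284 |
| $h(\gamma)$ | 1.026 | 1.062 | 1.083 | 1.176 |

The branches cross near $\gamma=0.16$, that is, near $N=6dn$. We have not proved that the crossing is unique. The exact value of $K$ for fixed $d$ and large $\alpha$ also remains open.

## Appendix A: Proof of Lemma 2

Craig's formula [16] states that $Q(x)=\frac1\pi\int_0^{\pi/2}e^{-x^2/(2\cos^2\varphi)}d\varphi$ for $x\ge0$. With $T=\tan\varphi$, it gives

$$F(u)=Q(r/2)=\frac1{2\pi}\int_{\mathbb R}w\,e^{-r^2/(8w)}\,dT.$$

For $\operatorname{Re}v>0$, the Fourier transform of $e^{-r^2/(2v)}$ is $(2\pi v)^{d/2}e^{-v|\omega|^2/2}$. Taking $v=4w$ proves (8).

For (9), work under $H_1$. The function $x\mapsto e^{x/2}\,\mathbb P[S/\sigma^2>x]$ is continuous and integrable. Its Fourier transform is $\mathbb E[e^{zS/\sigma^2}]/z$ on the line $z=(1+iT)/2$. On this line, $z(1-z)=1/(4w)$ and $1/z=2w(1-iT)$. Inverting at $x=0$ and using (7) gives

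$$G(u)=\frac1{2\pi}\int_{\mathbb R}w(1-iT)\,q^{-d/2}\exp\Big(-\frac{r^2}{8\sigma^2wq}\Big)\,dT.$$

The product $wq$ is bounded, and $\operatorname{Re}(wq)\ge(1-\sigma^{-4})/4>0$. The integrand is therefore bounded in modulus by $C(1+|T|)^{-d-1}e^{-cr^2}$. This justifies the inversion, shows that $G$ is continuous and integrable, and permits Fubini's theorem.

Taking $v=4\sigma^2wq$, the powers of $q$ cancel:

$$\hat G(\omega)=c_d\,\sigma^d\int_{\mathbb R}w^{d/2+1}(1-iT)\,e^{-2\sigma^2wq|\omega|^2}\,dT.$$

Since $4wz^2=2w-1+2iwT$, we have $2\sigma^2wq|\omega|^2=\delta+2mw-2i\delta wT$. The imaginary part of the integrand is odd in $T$, and the real part gives (9). ∎

## Appendix B: Proof of Lemma 4

As a reference law, draw $\boldsymbol x,\boldsymbol y_1,\boldsymbol y_2$ independently from $P(\cdot|\theta_n)$. Put $\theta(a):=\theta_n+n^{-1/2}I(\theta_0)^{-1/2}a$. The third derivatives of the log-likelihood of one symbol are bounded near $\Theta$. Taylor's theorem and the law of large numbers therefore give, uniformly for $a$ in the fixed ball,

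$$\ln\frac{P(\boldsymbol x|\theta(a))}{P(\boldsymbol x|\theta_n)}=a\cdot X_n-\frac{|a|^2}2+o_P(1),\qquad\ln\frac{P(\boldsymbol y_i|\theta(a))}{P(\boldsymbol y_i|\theta_n)}=\alpha\Big(a\cdot Y_{i,n}-\frac{|a|^2}2\Big)+o_P(1).$$

Here $X_n,Y_{1,n},Y_{2,n}$ are normalized sums of bounded scores. By the Lindeberg central limit theorem, they converge jointly in law to $(X,Y_1,Y_2)$ of the Gaussian model with $\theta=\xi=0$.

Let $L_{i,n}$ be the likelihood ratio of the prior-averaged law of the data under $H_i$ with respect to the reference law. Then

$$\mathcal E_n(\mu_n,\nu_n)=\mathbb E\min\{\pi_1L_{1,n},\,\pi_2L_{2,n}\}.$$

For fixed $k$, the integrals of $a\mapsto e^{a\cdot y-k|a|^2}$ against the rescaled priors converge locally uniformly in $y$. Hence $(L_{1,n},L_{2,n})$ converges in law to the corresponding pair $(L_1,L_2)$ of the Gaussian model. All these variables are nonnegative with mean one, so both sequences are uniformly integrable. This proves $\mathcal E_n(\mu_n,\nu_n)\to\mathcal E(\mu,\nu)$.

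For point-mass priors, (1) and (2) coincide. Apply the result just proved to point masses at $\theta(a_n),\theta(a_n')\in\Theta$, for arbitrary convergent sequences $a_n,a_n'$ in the ball. It shows that the inner sum in (2), evaluated at $(\theta(a),\theta(a'))$, differs from $F(a-a')$ by $o(1)$, uniformly over the supports. Since $F$ is bounded and continuous, $\mathcal E_n^\circ(\mu_n,\nu_n)\to\mathcal E^\circ(\mu,\nu)$. ∎
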